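# SAMPLE LOWER BOUNDS FOR PARTITION FUNCTION RATIOS OF KNOWN MARKOV RANDOM FIELDS, UNDER THE DECISION LINEAR ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are derived on the number of exact samples needed to estimate a partition function ratio of Markov random fields. The estimator may be any classical polynomial time algorithm that reads all model parameters and every sampled configuration. The bounds rest on the decision linear assumption of cryptography, and concern inhomogeneous square lattice Ising models with external fields. On suitable low temperature models, the asymptotic mean square errors of the optimal bridge and umbrella estimators cannot be reduced by any constant factor. For every $\delta>0$, estimating a log ratio within $\varepsilon$ on $N$ sites requires more than $N^{1-\delta}/\varepsilon^2$ samples along an annealing path in the worst case, provided that $1/\varepsilon$ is polynomially bounded. This holds even for bounded interactions, and nearly matches known algorithms.

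## 1. Introduction

Likelihood based inference for *Markov random fields* (*MRFs*) depends on ratios of *partition functions* (*PFs*), which are usually estimated from Monte Carlo samples. Potamianos [1] compared two families of such estimators, the *bridge* [2] and *umbrella* [3] estimators. He optimized each, and proposed practical versions for the annealing algorithm of Jerrum and Sinclair [4]. We ask how much can be gained by leaving these families altogether.

Much is known when the MRFs are withheld from the estimator. The optimal asymptotic errors within the two families appear in [2], [5], [6]. The optimal bridge estimator is efficient in a statistical model that treats the base measure as unknown [7]. Annealing reaches accuracy $\varepsilon$ on $N$ sites with $O(N\ln N/\varepsilon^2)$ samples [9], improving on [8]. Kolmogorov [9] proved a lower bound within a logarithmic factor of this, and Guo et al. [10] recently closed the gap. In both lower bounds the energy function is unknown, and a sample reveals only its energy. Related oracle bounds appear in [11] and [12].

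In the problem of [1], however, the MRFs are given and whole configurations are observed. This information can help. The Ising models simulated in [1] are exactly solvable, and the ratios in [10] need no samples once the instances are disclosed. Indeed, if $\mathrm{P}=\mathrm{NP}$, no samples are ever needed [13]. A lower bound for known MRFs therefore requires a complexity assumption.

Under the *decision linear* assumption [14], we construct explicit Ising models whose parameters and samples tell a polynomial time algorithm no more than the sampled weight ratios do. We obtain three lower bounds:

(a) For every finitely supported rational law of the weight ratio, there are low temperature models approaching that law on which the optimal bridge and umbrella errors cannot be improved, including their constants.

(b) Estimating the PF at temperature $N^{-\delta}$, or the number of ground states, requires more than $N^{1-\delta}/\varepsilon^2$ samples, even if all temperatures may be sampled.

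(c) The same bound holds for the geometric path between two models with bounded interactions at temperature one.

Unlike [9] and [10], these results are conditional, and (b) and (c) lose a factor $N^\delta$. In return, they apply to algorithms that know the model. The cryptographic tool is the proof system of Groth, Ostrovsky, and Sahai [15], [16], whose randomization properties are studied in [17]. We use the fact that it preserves the number of solutions up to a known factor. Encoding circuits in Ising ground states is classical [18], [19]; the encoding given here also controls the distribution at every temperature.

Section 2 fixes notation, and Section 3 constructs the models. Result (a) is proved in Section 4, and results (b) and (c) in Section 5. Section 6 concludes.

## 2. Background and Notation

Consider an $n\times n$ lattice with $N=n^2$ sites and states $\mathbf h\in\{-1,+1\}^N$. An *Ising model* at temperature $T$ is given by

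$$U(\mathbf h)=-\sum_{u\sim v}a_{uv}h_uh_v-\sum_u b_uh_u+\text{const},\tag{1a}$$

$$A(\mathbf h)=e^{-U(\mathbf h)/T},\qquad Z=\sum_{\mathbf h}A(\mathbf h),\qquad \pi(\mathbf h)=A(\mathbf h)/Z,\tag{1b}$$

where $u\sim v$ denotes nearest neighbors. We call (1) a *unit model* if all couplings $a_{uv}$ and fields $b_u$ lie in $\{-1,0,1\}$. At $T=0$, we let $Z$ count the ground states and let $\pi$ be uniform on them.

Given two models with weights $A_0$ and $A_1$, we wish to estimate $\Delta=\ln(Z_1/Z_0)$. Their *weight ratio* is $B=A_1/A_0$, and their *geometric path* is

$$\pi_\beta(\mathbf h)\propto A_0(\mathbf h)B(\mathbf h)^\beta,\qquad 0\le\beta\le1.\tag{2}$$

Both estimators of [1] divide a sample average of $A_1/\omega$ by a sample average of $A_0/\omega$, for some probability mass function $\omega$. The bridge estimator uses $K$ samples from $\pi_0$ in the numerator and $K$ from $\pi_1$ in the denominator. The least limit of $K$ times the mean square error of its logarithm is [1], [2], [5]

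$$V_1(\pi_0,\pi_1)=\Big[\sum_{\mathbf h}\frac{\pi_0(\mathbf h)\pi_1(\mathbf h)}{\pi_0(\mathbf h)+\pi_1(\mathbf h)}\Big]^{-1}-2.\tag{3a}$$

The umbrella estimator samples from $\omega$. If both averages use the same $K$ samples, as in Algorithm 2 of [1], the corresponding infimum is [6]

$$V_2(\pi_0,\pi_1)=\Big[\sum_{\mathbf h}|\pi_0(\mathbf h)-\pi_1(\mathbf h)|\Big]^2.\tag{3b}$$

An algorithm is *efficient* if it is classical, randomized, and runs in polynomial time. Time and sample budgets are enforced on every run. Each requested sample is exact and fresh. Real constants and elementary random choices are implemented with exponentially small errors, which we suppress. A quantity is *negligible* if it is $O(\lambda^{-c})$ for every $c$, where $\lambda$ is the security parameter. Two experiments are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

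A *symmetric bilinear group* is a group $\mathbb G$ of prime order $q$, with a nondegenerate bilinear map from $\mathbb G\times\mathbb G$ to another group of order $q$. Elements have unique encodings of fixed length. Membership, the group operations, and the bilinear map are computable in deterministic polynomial time. For $a\in\mathbb F_q$, let $[a]$ be the $a$-th power of a fixed generator, and extend this notation to vectors.

**Assumption DLIN** [14]: *There is an efficient generator of symmetric bilinear groups of order $q\ge2^\lambda$ with the following property. Let $v_1=(a,0,1)$ and $v_2=(0,b,1)$, with $a,b$ uniform and nonzero. Given the group and $[v_1],[v_2],[u]$, a uniform $u$ in the span of $v_1,v_2$ is indistinguishable from a uniform $u$ outside it.*

## 3. Models That Reveal Only Their Weight Ratio

A *table* is a vector $g=(g_1,\dots,g_d)$ of integers, with $d\le\lambda$ and $1\le g_i<2^\lambda$. It prescribes the relative number of states at each *level* $i$. Let $\mathbf 1_i\in\{0,1\}^d$ be the $i$-th unit vector. We first hide a table in a circuit.

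**Lemma 1:** *Assume DLIN. An efficient algorithm maps $\lambda$ and $g$ to a Boolean circuit $C$ and a positive integer $Q$, such that:*

*(a) Every string accepted by $C$ begins with some $\mathbf 1_i$. The set $S_i$ of accepted strings that begin with $\mathbf 1_i$ has exactly $g_iQ$ elements.*

*(b) Let a test choose $g$, receive $(C,Q)$, and adaptively request uniform elements of the sets $S_i$. There is an efficient simulator, given only $\lambda$, $d$, and the requested indices, whose responses are indistinguishable from these. Its circuit also accepts only strings that begin with some $\mathbf 1_i$.*

**Proof:** Take a NAND circuit whose inputs are the bits of $g$, a vector $y\in\{0,1\}^d$, and the bits of an integer $0\le j<2^\lambda$. Let it accept exactly when $y=\mathbf 1_i$ and $j<g_i$, for some $i$. Assign a variable $W_a\in\mathbb F_q$ to each input and gate. Impose $W_a^2=W_a$ on the bits of $j$, impose $W_c=1-W_aW_b$ at each gate, and require the output to be $1$.

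Call the bits of $j$ and the gate values *hidden*. Let there be $n_1$ hidden variables and $n_2$ equations. Given $g$ and $y=\mathbf 1_i$, the system has exactly $g_i$ solutions.

Regard vectors in $\mathbb F_q^3$ as linear forms in three indeterminates. Draw $v_1,v_2$ as in DLIN, and $u$ outside their span. Associate a linear form $c_a$ with each variable:

- For a bit of $g$, fix $c_a=W_au+r_av_1+r'_av_2$, with independent uniform $r_a,r'_a$.
- For the bit $y_i$, set $c_a=y_iu$.
- For a hidden variable, leave $c_a$ free.

For each equation $\sum\alpha_{ab}W_aW_b+\sum\alpha_aW_a+\alpha_0=0$, introduce two more free linear forms $\rho_1,\rho_2$, and require the polynomial identity

$$\sum\alpha_{ab}c_ac_b+\sum\alpha_ac_au+\alpha_0u^2=v_1\rho_1+v_2\rho_2.\tag{4}$$

The circuit $C$ contains $[u],[v_1],[v_2]$ and the encodings of the fixed forms. Its input is $y$, followed by encodings of all free forms. It checks that $y$ is a unit vector, that the encodings are valid, and that every identity (4) holds. The last check is made coefficientwise with the bilinear map.

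The forms $u,v_1,v_2$ are a basis. Hence (4) is solvable in $\rho_1,\rho_2$ exactly when its left side has no $u^2$ term, that is, when the $u$-coordinates of the $c_a$ satisfy the original equation. There are then exactly $q$ solutions, since any two differ by a multiple of $(v_2,-v_1)$. Each value of a hidden variable corresponds to $q^2$ forms. This proves (a), with $Q=q^{2n_1+n_2}$.

A uniform element of $S_i$ can now be drawn as follows. Choose $j<g_i$ uniformly, evaluate the gates, and set $c_a=W_au+r_av_1+r'_av_2$ for each hidden variable, with fresh uniform $r_a,r'_a$. Expand the left side of (4) formally in $u,v_1,v_2$. The $u^2$ term vanishes, so this gives $\rho_1,\rho_2$ as known combinations of $u,v_1,v_2$. Add a uniform multiple of $(v_2,-v_1)$.

Both this procedure and the construction of $C$ use $u,v_1,v_2$ only through their encodings. By DLIN, the test cannot notice if $u$ is drawn from the span of $v_1,v_2$ instead. In that case, the forms attached to the bits of $g$ and to the hidden variables are independent and uniform in the span. Given these forms, each pair $(\rho_1,\rho_2)$ is uniform among the $q$ solutions of (4). This distribution does not involve $g$. The simulator produces it by choosing $v_1,v_2,u$ itself and solving linear equations. □

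We next place a circuit on the lattice. As for the Markov meshes of [1], the local normalizing constants will not depend on earlier sites. Here this holds at all temperatures at once.

**Lemma 2:** *From a Boolean circuit with $k$ inputs, one can construct in polynomial time a unit model that consists of $k$ input spins and $s$ ordered cells of at most $12$ sites each. There is an efficiently computable bijection from pairs $(x,f)$ to states, where $x$ is the input, $f=(f_1,\dots,f_s)$, and $f_r\ge0$ indexes the states of cell $r$. Under this bijection,*

$$U(x,f)=\sum_{r=1}^s e_r(f_r),\qquad e_r(0)=0,\qquad e_r(j)\ge2\ \text{ for } j\ne0.\tag{5}$$

*The cells implement wires and gates. Cell $r$ acts correctly on the values it receives when $f_r=0$.*

**Proof:** Use AND and NOT gates, and draw the circuit with all wires running upward. Replace each crossing by a planar crossover circuit [20]. Embed the resulting planar graph of degree at most three in a lattice of polynomial size [21], and dilate it to make room for the gates.

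Each wire spin is a cell, joined to its predecessor by coupling $1$, or by coupling $-1$ for a negation. Each unused site is a cell with field $1$. Couplings not mentioned are zero.

An AND cell receives wire spins $X$ at $(0,0)$ and $Y$ at $(2,0)$. For each $j=\pm1$, it contains:

- a spin $X_j$ at $(0,j)$, joined to $X$ by coupling $1$;
- a spin $Y_j$ at $(1,2j)$, joined to $Y$ by couplings $1$ along the path through $(2,2j)$ and $(2,j)$;
- spins $G_{1,j}$ at $(0,2j)$ and $G_{-1,j}$ at $(1,j)$.

Its remaining energy is

$$-\sum_{j=\pm1}\Big[\,jY_j+\sum_{i=\pm1}G_{i,j}\,(iX_j+jY_j-1)\Big].\tag{6}$$

For all $X_j,Y_j$, the bracket has maximum $3$, attained at a unique pair $G_{\pm1,j}$. The cell therefore has a unique lowest state. In it, all copies are faithful and $G_{1,1}$ is the AND of $X$ and $Y$. The output wire starts at $G_{1,1}$.

The energy is unchanged if we negate $X,X_1,X_{-1}$ and exchange $G_{i,j}$ with $G_{-i,j}$. It is also unchanged if we exchange the halves $j=\pm1$ and negate $Y$ together with both of its paths, including $Y_{\pm1}$. Thus the list of cell energies, with multiplicities, does not depend on $(X,Y)$. The same is clear for the other cells.

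Sort the states of cell $r$ by energy, given the earlier cells, and break ties lexicographically. Let $f_r$ be the position in this list, counted from zero. Energy differences in a unit model are even, so subtracting the minima gives (5). □

Let the last cell be a wire spin $h_o$ that carries the output of the circuit, and add $1-h_o$ to (5). We call the result the *acceptance model*. Its states of energy zero correspond bijectively to accepted strings. All other states have energy at least $2$.

Now let $B_1,\dots,B_d\in[2^{-\lambda},2^\lambda]$ be rational. The models below have $d$ *marked* spins, read as a vector $y(\mathbf h)\in\{0,1\}^d$, and satisfy

$$A_1(\mathbf h)=A_0(\mathbf h)\prod_{i=1}^dB_i^{\,y_i(\mathbf h)}.\tag{7}$$

A *query* is a function $F:\{0,1\}^d\to[2^{-\lambda^2},2^{\lambda^2}]$, given by a circuit. It is answered by a sample from the distribution proportional to $A_0(\mathbf h)F(y(\mathbf h))$. Queries cover $\pi_0$, $\pi_1$, the path (2), and all umbrellas that reweight $A_0$ by a function of $B$ in this range.

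**Theorem 1:** *Assume DLIN. An efficient algorithm maps $\lambda$, $g$, and $(B_i)$ to two Ising models satisfying (7), where $A_0$ is a unit model and $N$ and $1/T$ are polynomial in $\lambda$, such that:*

*(a) $\Delta$ is within $2^{-\lambda}$ of $\ln(\sum_ig_iB_i/\sum_ig_i)$. Up to total variation $2^{-\lambda}$, a query $F$ returns $y=\mathbf 1_i$ with probability proportional to $g_iF(\mathbf 1_i)$.*

*(b) Let $\mathcal A$ be an efficient algorithm that reads both models and sees entire samples. There is an efficient algorithm $\mathcal S$ that is given only $\lambda$ and $(B_i)$, makes one query for each query of $\mathcal A$, and receives only a level $i$ drawn with probability proportional to $g_iF(\mathbf 1_i)$. For efficiently generated $g$ and $(B_i)$, the outputs of $\mathcal A$ and $\mathcal S$ are indistinguishable, even to tests that know $g$ and $(B_i)$.*

**Proof:** Let $A_0$ be the acceptance model of the circuit in Lemma 1, with $e^{-1/T}=2^{-N-2\lambda^2}$. Mark the first $d$ input spins. Under any query, the ground states have total weight $Q\sum_ig_iF(\mathbf 1_i)\ge2^{-\lambda^2}$. The other states have total weight at most $2^{N+\lambda^2}e^{-2/T}\le2^{-3\lambda^2}$. This proves (a).

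It also shows that, up to negligible error, a query is answered by drawing a level $i$ and returning the state $(x,0)$ for a uniform $x\in S_i$. Let $\mathcal S$ run $\mathcal A$ in this way, taking the circuit and the strings $x$ from the simulator of Lemma 1. A test that knows $g$ can draw the levels itself, so Lemma 1(b) proves (b). □

## 4. Optimality of the Two Ratio Estimators

Theorem 1 turns a statistical lower bound for unknown tables into a bound for known MRFs, with no loss in the constant.

**Theorem 2:** *Assume DLIN. Fix distinct positive rational probability mass functions $p_0,p_1$ on $\{1,\dots,d\}$. Let $K=K(\lambda)\to\infty$ be polynomially bounded and computable in polynomial time. There is an efficiently generated random pair of Ising models, as in Theorem 1, with the following properties as $\lambda\to\infty$.*

*Uniformly over the pair, the law of $B$ under $\pi_j$ converges in total variation to that of $p_1/p_0$ under $p_j$, for $j=0,1$. Moreover, $V_i(\pi_0,\pi_1)\to V_i(p_0,p_1)$, for $i=1,2$.*

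*Every efficient estimator $\hat\Delta$ that reads the models and uses $K$ samples from each of $\pi_0$ and $\pi_1$ satisfies*

$$\liminf_{\lambda\to\infty}K\,\mathbf E(\hat\Delta-\Delta)^2\ge V_1(p_0,p_1).\tag{8a}$$

*Every efficient estimator that reads the models and makes $K$ adaptive queries satisfies*

$$\liminf_{\lambda\to\infty}K\,\mathbf E(\hat\Delta-\Delta)^2\ge V_2(p_0,p_1),\tag{8b}$$

*where the random pair is chosen separately for (8a) and (8b). Expectations include the choice of the pair.*

**Proof:** Fix $\phi:\{1,\dots,d\}\to[-1,1]$, to be chosen below, and let $\alpha=K^{-1/4}$. Draw $\theta\in[-\alpha,\alpha]$ with density proportional to $(1-\theta^2/\alpha^2)^2$. This density has Fisher information $10/\alpha^2=o(K)$. Apply Theorem 1 with

$$B_i=\frac{p_1(i)}{p_0(i)},\qquad g_i=\big\lceil2^{\lambda-2}p_0(i)\,(1+\theta\phi(i))\big\rceil.$$

The convergence statements follow from Theorem 1(a), since $B$ takes finitely many fixed values. Up to an exponentially small error, $\Delta$ equals

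$$\psi(\theta)=\ln\frac{1+\theta\,\mathbf E_{p_1}\phi}{1+\theta\,\mathbf E_{p_0}\phi}.$$

For large $\lambda$, truncating $\hat\Delta$ to $[-1,1]$ only reduces its error. The squared error is then bounded, and can be computed from $g$ to negligible accuracy. By Theorem 1(b), its mean changes negligibly when the estimator is replaced by $\mathcal S$. Removing the rounding in $g$ also has a negligible effect. These changes remain negligible after multiplication by $K$.

Let $I(\theta)$ be the Fisher information in the levels that $\mathcal S$ observes. The van Trees inequality [22] applies to a smooth finite model with a smooth prior that vanishes at the ends of its interval. It gives

$$\mathbf E(\hat\Delta-\psi(\theta))^2\ge\frac{(\mathbf E\psi'(\theta))^2}{\mathbf EI(\theta)+10/\alpha^2}.\tag{9}$$

The numerator tends to $(\mathbf E_{p_1}\phi-\mathbf E_{p_0}\phi)^2$. Conditionally on the past, each query contributes to $I(\theta)$ the variance of $\phi/(1+\theta\phi)$ under the law of its answer.

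For (8a), take $\phi=(p_1-p_0)/(p_1+p_0)$, and put

$$D=\sum_i\frac{(p_1(i)-p_0(i))^2}{p_1(i)+p_0(i)}=2-4\sum_i\frac{p_0(i)p_1(i)}{p_0(i)+p_1(i)}.$$

Then $\mathbf E_{p_1}\phi=-\mathbf E_{p_0}\phi=D/2$, and the two variances of $\phi$ sum to $D-D^2/2$. Hence $K$ times the right side of (9) tends to $D^2/(D-D^2/2)=V_1(p_0,p_1)$.

For (8b), take $\phi=\operatorname{sign}(p_1-p_0)$. The numerator tends to $V_2(p_0,p_1)$, whereas $I(\theta)\le K/(1-\alpha)^2$ for every choice of queries. □

Both bounds are sharp on these models. Since $\Delta\to0$ and $B$ is bounded above and below, the delta method shows that the bridge estimator with $\omega\propto A_0+A_1$ attains (8a). Likewise, the umbrella estimator with $\omega\propto A_0(|B-1|+\zeta)$ approaches (8b) as $\zeta\downarrow0$.

## 5. Lower Bounds for Annealing

We now relate the number of samples to the lattice size. Throughout this section, fix $0<\delta<1$ and $\kappa>0$, and let $\varepsilon=\varepsilon(N)\in[N^{-\kappa},1]$ be computable in polynomial time. An algorithm *estimates* a quantity if it is within $\varepsilon$ with probability at least $3/4$, on every sufficiently large instance.

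We first allow samples at all temperatures. Theorem 1 does not cover this case, because gates fail as the temperature rises, and such samples might disclose the table. Property (5) rules this out.

**Theorem 3:** *Assume DLIN. No efficient algorithm, given a unit model, estimates $\ln Z$ at $T=N^{-\delta}$ from at most $N^{1-\delta}/\varepsilon^2$ samples taken at adaptively chosen temperatures in $[0,\infty]$. The same holds for $\ln Z$ at $T=0$.*

Since $Z=2^N$ at $T=\infty$, this is a bound on PF ratio estimation. A temperature is specified by a rational number $z=e^{-1/T}\in[0,1]$.

**Proof:** Apply Lemma 1 with $d=1$, and call the acceptance model of $C$ a *block*. It fits in an $n_0\times n_0$ square, where $n_0$ is a fixed polynomial in $\lambda$. Let $n$ be a power of $\lambda$ so large that $n_0^2\le N^{\delta/2}$. Place

$$m=\lfloor n/n_0\rfloor^2\ge N^{1-\delta/2}/4$$

uncoupled copies of the block in the lattice. Give each remaining site the energy $1-h_u$.

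Let $t=\lceil m/(3\varepsilon)\rceil$, and take $g=t$ or $g=t+1$. At either target temperature,

$$\ln Z=m\ln(gQ)+O\big(N2^{n_0^2}e^{-2N^\delta}\big).\tag{10}$$

Put $\gamma=\ln(1+1/t)$. For large $\lambda$ we have $2.5\varepsilon\le m\gamma\le3\varepsilon$. Comparing an estimate with the midpoint of the two values in (10) therefore identifies $g$ with probability at least $3/4$.

We next show how to sample a block, given the number $gQ$ and a source of uniform accepted strings. The case $z=0$ is immediate, so let $z>0$. Call a state *excited* if its energy in the block is positive. In the notation of Lemma 2, put

$$e(f)=\sum_re_r(f_r),\qquad \Theta=\sum_fz^{e(f)},\qquad \nu(x,f)=\begin{cases}z^{e(f)},&f\ne0,\\ z^2,&f=0.\end{cases}$$

The measure $\nu$ dominates the weight of every excited state. By the product form (5), its total mass $|\nu|$ is efficiently computable. It is also efficiently sampled, by first drawing the position of the first nonzero $f_r$, if any. A union bound over the cells gives

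$$|\nu|=2^k(\Theta-1+z^2)\le2^{k+12}sz^2\Theta.\tag{11a}$$

At least half of all inputs are rejected, because an accepted string begins with $1$. Fix a rejected input and any $f_1,\dots,f_{s-1}$, and set $h_o=+1$. The resulting state is excited, and its weight is at least $z^2\prod_{r<s}z^{e_r(f_r)}$. Hence the total weight $E$ of the excited states satisfies

$$E\ge2^{k-1}z^2\,\frac{\Theta}{1+z^2}\ge\frac{|\nu|}{2^{14}s}.\tag{11b}$$

Repeat the following step until a state is returned.

- With probability $gQ/(gQ+|\nu|)$, request a string $x$ and return $(x,0)$.
- Otherwise, draw a state from $\nu/|\nu|$. If it is excited, return it with probability equal to its weight divided by its $\nu$-mass.

The output has the Gibbs distribution of the block. By (11b), stopping after $2^{14}s\lambda$ steps causes negligible error. The whole experiment is therefore efficient for a test that knows $g$.

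Now take $(C,Q)$ and the strings from the simulator of Lemma 1. By part (b) of that lemma, the midpoint rule still identifies $g$ with probability at least $3/4-o(1)$. Bounds (11) remain valid for the simulated circuit.

In the simulated experiment, $g$ enters in only one place. Each block sample is a simulator state with probability $gQ/(gQ+E)$, and is otherwise an excited state whose law does not depend on $g$. Changing $g$ from $t$ to $t+1$ changes the log odds of this choice by $\gamma$. The divergence between the two choices is at most $\gamma^2/8$, since the second derivative of $\ln(1+e^x)$ is at most $1/4$.

By the chain rule, the divergence between the two simulated experiments with $K\le N^{1-\delta}/\varepsilon^2$ samples is at most

$$\frac{Km\gamma^2}{8}\le\frac{9K\varepsilon^2}{8m}=O(N^{-\delta/2}).\tag{12}$$

By Pinsker's inequality, their total variation distance tends to zero. This contradicts the success of the midpoint rule. □

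Theorem 3 uses a target temperature that tends to zero. To keep all interactions bounded, we replace each spin by a ferromagnetic rectangle. The following lemma uses standard properties of the random-cluster representation [23]. Distances are in the maximum norm.

**Lemma 3:** *There are absolute constants $\mu_0,c_0,C_0>0$ with the following property. Consider the Ising model with all couplings $1$, no field, and $T=1$, on $w\ge6$ rows and $L\ge w$ columns. Choose sites in the top and bottom rows, called probes, at distance at least $w-1$ from one another and from the first and last columns. For some $\mu=\mu(w)\ge\mu_0$, the law of the probe spins is within total variation $C_0L^3e^{-c_0w}$ of the following ideal law: draw a fair sign $\xi$, and then independent spins of mean $\mu\xi$.*

**Proof:** In the random-cluster representation, the open clusters receive independent fair signs. Given all other edges, an edge is closed with probability at most $2/(e^2+1)<1/4$. Under any boundary condition, a dual path of $j$ closed edges therefore starts at a given edge with probability $O((3/4)^j)$.

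Let $r=\lfloor w/6\rfloor$. The half boxes of radius $2r$ around the probes are disjoint. Call a probe *attached* if its cluster reaches distance $r$. Let $\mu$ be the probability of attachment when the three outer sides of the half box are wired. Comparison with independent half-plane percolation of density $3/4$ gives $\mu\ge\mu_0$.

Condition on all edges outside one half box. By monotonicity in the boundary condition, the probability of attachment is at most $\mu$. Unless a closed dual path crosses the half annulus between radii $r$ and $2r$, an open arc in it surrounds the probe. Given the outermost such arc, the interior is wired, and the probability of attachment is at least $\mu$. The conditional probability is thus within $O(w(3/4)^r)$ of $\mu$. It follows that the attachment indicators are within total variation $O(Lw(3/4)^r)$ of independent indicators of mean $\mu$.

Two distinct clusters of diameter at least $r$ are separated by a closed edge cut with both sides connected. Such a cut has at least $r$ edges. Otherwise, all uncut rows and columns would lie on one side, and the other side would meet fewer than $r$ rows and fewer than $r$ columns. The cut is a dual path or circuit, so one exists with probability $O(Lw(3/4)^r)$.

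Outside this event, all attached probes share one sign. The others lie in separate clusters and have independent fair signs. □

**Theorem 4:** *Assume DLIN. Consider pairs of Ising models at $T=1$, with couplings and fields in $[-1,1]$, that differ only in their fields. No efficient algorithm, given such a pair, estimates $\Delta$ from at most $N^{1-\delta}/\varepsilon^2$ samples taken at adaptively chosen points of the path (2).*

**Proof:** As before, $n$ will be a large fixed power of $\lambda$. Put $\zeta=N^{-3-2\kappa}$. Apply Lemma 1 with $d=2$. Let $C$ have $k$ inputs, and write $S=S_1\cup S_2$.

We first build a *logical model* with interactions of size $O(\ln N)$. Run $k$ parallel *bus* wires through $k+\lambda$ stages. Each stage taps the bus and evaluates its own copy of $C$. Bus wires cross only tap wires. Apply Lemma 2 to this drawing, and give a state the weight $z^{e(f)}$, multiplied by $1/2$ for each rejecting stage. The latter factors are fields on the stage outputs.

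Fix $f$, with $|f|$ nonzero entries. At most $|f|$ bus wires contain a faulty cell, including the cells of their crossovers. At most $2^{|f|}|S|$ inputs agree with an accepted string on all remaining wires. For any other input, every stage without a faulty cell rejects, and there are at least $k+\lambda-|f|$ such stages. The total weight of the states with this $f$ is therefore at most

$$z^{e(f)}2^{|f|}\big(|S|+2^{-\lambda}\big).$$

The sum over $f\ne0$ is at most $2|S|\,[(1+2^{13}z^2)^s-1]$. Rejected inputs with $f=0$ contribute at most $2^{-\lambda}$. If $z$ is a sufficiently small fixed power of $1/N$, all but a fraction $\zeta$ of the weight lies on the states $(x,0)$ with $x\in S$. Each of these has weight $1$.

We now replace logical spins by rectangles. Choose $R=O(\ln N)$ so that $R\operatorname{artanh}(\mu_0^2\tanh1)$ exceeds all logical couplings and fields in absolute value, with the temperature absorbed. Put $\ell=(2R+2)w$. Replace site $(i,j)$ by the rectangle of Lemma 3 on rows $(i+j)w+\{1,\dots,w\}$ and columns $(i-j)\ell+\{1,\dots,2\ell\}$. Rectangles of neighboring sites then face each other along half of a long side. Place $2R+1$ probes on each half side, at relative columns $w,2w,\dots,(2R+1)w$.

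For ideal probes $h,h'$ in rectangles with signs $\xi,\xi'$,

$$\mathbf Ee^{ahh'}=\cosh a+\mu^2\xi\xi'\sinh a,\qquad \mathbf Ee^{bh}=\cosh b+\mu\xi\sinh b.\tag{13}$$

Thus $R$ facing pairs with a suitable $a\in[-1,1]$ reproduce any logical coupling, up to a constant factor. Similarly, $R$ further probes with a suitable $b\in[-1,1]$ reproduce any logical field. This defines one block of $A_0$. To obtain $A_1$, add field $1$ at one unused probe in the rectangle of the input bit $y_2$.

Each rectangle has $8R+4$ probes, and each pattern of their spins has probability at least $(1+e^6)^{-8R-4}=N^{-O(1)}$ in the isolated rectangle. Let $w$ be a sufficiently large multiple of $\ln N$. By Lemma 3, the product of the probe laws of all rectangles in a block is then within a factor $1\pm\zeta$ of the ideal one, at every pattern. This comparison is preserved when both laws are multiplied by the probe interactions. Two probes of one rectangle have ideal correlation $\mu^2$, so the transfer matrix gives $\mu$ to the required accuracy in polynomial time.

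By (13), the PF ratio of one block is

$$\Big[\cosh1+\mu\,\frac{g_2-g_1}{g_2+g_1}\,\sinh1\Big](1+O(\zeta)).\tag{14}$$

A block can also be sampled efficiently at any $\beta\in[0,1]$, within total variation $O(\zeta)$:

- Choose level $1$ or $2$, with weights $g_1(\cosh\beta-\mu\sinh\beta)$ and $g_2(\cosh\beta+\mu\sinh\beta)$.
- Request a string $x$ of that level, and use the logical state $(x,0)$ as the signs $\xi$.
- Draw the probes from their ideal conditional law, which factors into single spins and pairs.
- Fill in each rectangle, given its probes, by the transfer matrix.

A block has side $\operatorname{poly}(\lambda)\ln^2N$. For a large enough power $n$ of $\lambda$, the lattice holds $m\ge N^{1-\delta/2}/4$ uncoupled blocks. Leave all other sites free. Take $g=(t,t)$ or $g=(t,t+1)$, where $t=\lfloor m\mu_0/(24\varepsilon)\rfloor$. By (14), the two values of $\Delta$ differ by at least

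$$\frac{m\mu_0}{8t}-O(m\zeta)\ge3\varepsilon-o(\varepsilon),$$

so the midpoint rule identifies $g$. With $K\le N^{1-\delta}/\varepsilon^2$ samples, the total sampling error is $O(Km\zeta)=o(1)$.

Now pass to the simulator of Lemma 1, as in Theorem 3. The table then affects only the level choices, whose log odds differ by $\ln(1+1/t)$. The divergence between the two simulated experiments is at most $Km/(8t^2)=O(N^{-\delta/2})$. This gives the same contradiction. □

## 6. Conclusions and Future Work

Under DLIN, there are lattice MRFs on which knowledge of the parameters and of entire samples does not help a polynomial time estimator of the PF ratio. On the low temperature models of Theorem 2, the bridge error derived in [1] is optimal among all such estimators that sample the two endpoints. The error (3b) is optimal among those that sample umbrellas of the query form in Section 3. Theorems 3 and 4 show that the $O(N\ln N/\varepsilon^2)$ samples used by annealing cannot be reduced by a factor $N^\delta$, for any $\delta>0$, in the worst case.

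Our models are inhomogeneous, and samples come only from the stated families. It remains open whether the bounds hold for homogeneous MRFs, or for algorithms that may also sample with chosen sites pinned. Other open problems are to remove the factor $N^\delta$, and to prove Theorem 3 at a fixed positive target temperature.
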